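# Choosing the Noise for Sampling Binary Data by Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk-jump samplers corrupt the data, run a Markov chain on the corrupted distribution, and denoise. Binary data can be corrupted by sign flips, Gaussian noise, masking, or repeated measurements. We ask when one such noise gives a faster chain than another for *every* data distribution. For the Gibbs sampler, this happens if and only if the first noise has the larger least-squares error for estimating a single bit of arbitrary bias. Under this condition, the relaxation times are ordered with constant one in every dimension. When it fails, there are distributions for which the first chain is exponentially slow while the second has bounded relaxation time. Consequently, among symmetric noises with a given worst-case denoising error, Bernoulli noise is the fastest for all distributions at once. We also obtain the sharp conversion between Bernoulli and Gaussian noise levels, and extend the comparison to Langevin dynamics and log-Sobolev constants. At high noise, Bernoulli level $\alpha$ corresponds to Gaussian variance $1/\alpha^2$, so the known conditions for fast mixing in the two settings coincide.

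## 1 Introduction

Let $p$ be a distribution on $\{-1,1\}^d$ that is hard to sample. Walk-jump sampling (Saremi and Hyvärinen, 2019) replaces $x\sim p$ by a noisy observation $y$, samples $y$ with a Markov chain, and estimates $x$ from $y$. Stronger noise helps the first step and hurts the second.

The noise is traditionally Gaussian. With variance $1/\lambda$, the law of $y$ is log-concave for every $p$ once $\lambda\leqslant 1/d$ (Saremi et al., 2024). Bach and Saremi (2025) instead flip each sign with probability $\sigma(-2\alpha)$, where $\sigma$ is the sigmoid function. They prove fast convergence for every $p$ when $\alpha$ is at most of order $1/\sqrt d$. Since the two denoisers have the same formula when $\lambda=\alpha$, this suggests a large advantage for sign flips.

That argument compares two sufficient conditions, both for the worst distribution and at very high noise. In practice $p$ is given, the noise level is of order one, and the chain may be fast or slow depending on $p$. This leads to our question: *can two kinds of noise be ranked for all data distributions simultaneously, and is one of them the best?*

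### 1.1 Contributions

We consider all noise models $K$ that act independently on each coordinate. Let $T(p,K)$ be the relaxation time of the Gibbs sampler on the noisy data, and $e_K(u)$ the least-squares error for a single bit with mean $u$. Our main result is

$$T(p,K')\leqslant T(p,K)\ \text{ for all } d \text{ and } p\quad\Longleftrightarrow\quad e_K(u)\leqslant e_{K'}(u)\ \text{ for all } u.$$

The inequality on the left loses no constant (Proposition 3.1). If the condition on the right fails at a single $u$, the inequality fails by an exponential factor (Proposition 3.2). The condition does not require that $K'$ can be obtained by further corrupting the output of $K$. The proof replaces such a corruption by a linear map that need not be positive (Lemma 2.2).

We deduce that Bernoulli noise is optimal. Every symmetric noise whose worst-case error is at most that of Bernoulli noise, in squared or Hamming loss, has a relaxation time at least as large for every $p$ (Proposition 3.3).

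We then compute two precisions $\underline\lambda(\alpha)<\overline\lambda(\alpha)$. Gaussian noise is always at least as fast as Bernoulli noise below the first, and always at least as slow above the second. In between, either can be exponentially faster (Proposition 4.1). Both precisions equal $\alpha^2+O(\alpha^4)$, so the two conditions recalled above describe the same amount of noise. We also treat log-Sobolev constants, the idealized two-stage sampler, and multiple measurements.

### 1.2 Related work

Gissler et al. (2026) show that discrete Langevin algorithms with adjusted scores discretize the Gibbs dynamics studied here. They also sharpen the contraction results of Bach and Saremi (2025), still under weak-dependence conditions. At a fixed noise level, bounds valid for all $p$ are exponential in $d$ (Bardet et al., 2018; Chen et al., 2021). For a given $p$, comparisons are known when more noise is added to an observation, by convolution (see Courtade, 2020) or by masking (Lee, 2023). These cannot give our results. Gaussian observations cannot be produced from Bernoulli ones, and the opposite reduction needs $\lambda\geqslant(\pi/2+o(1))\alpha^2$ at high noise.

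Our one-bit condition is the *less noisy* order of Körner and Marton (1977), in the $\chi^2$ form of Makur and Polyanskiy (2018). It tensorizes (Polyanskiy and Wu, 2017), which already implies our statements on least-squares errors. The extremality of sign flips in this order is due to Roozbehani and Polyanskiy (2019); see also Hirche and Shaya (2025). Makur and Polyanskiy also compare Dirichlet forms, but their Markov chain is the channel itself. To our knowledge, the characterization of this order by Gibbs samplers on noisy data is new.

Lemma 2.2 is essentially a case of a theorem of Ameur (2003) on interpolation between Hilbert spaces, which we prove directly by a separation argument in the style of Blackwell (1953). Substituting variables with matching moments into multilinear polynomials is standard in invariance principles (Mossel et al., 2010). Our hard distributions adapt wiretap codes (Csiszár and Körner, 1978) and soft covering (Han and Verdú, 1993).

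## 2 Noise models and their ordering

### 2.1 Noise models

A noise model is a pair $K=(K_+,K_-)$ of probability measures on a standard Borel space, with densities $k_\pm$ with respect to a common measure. Given $x\sim p$, the coordinates $y_i\sim K_{x_i}$ are independent. We write $pK$ for the law of $y$, and

$$\operatorname{mse}(p,K)=\mathbb E\,\|x-\mathbb E[x|y]\|_2^2 .$$

Primes refer to a second model $K'$, with output $y'$.

Bernoulli noise $B_\alpha$, for $0<\alpha<\infty$, has outputs in $\{-1,1\}$ with $\mathbb E[y_i|x]=x_i\tanh\alpha$. Gaussian noise $G_\lambda$ has $y_i\sim\mathcal N(x_i,1/\lambda)$. Masking reveals $x_i$ with probability $r>0$ and returns a blank otherwise. All three are *symmetric*: an involution of the output space exchanges $K_+$ and $K_-$.

### 2.2 Denoising a single bit

Let $d=1$ and $\mathbb E x=u\in(-1,1)$. The output has density $k_u=\frac{1+u}2k_++\frac{1-u}2k_-$. With $\dot k=(k_+-k_-)/2$, Bayes' rule gives $\mathbb E[x|y]=u+(1-u^2)\dot k/k_u$. The error $e_K(u)=\mathbb E\operatorname{var}(x|y)$ therefore has two expressions,

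$$e_K(u)=(1-u^2)-(1-u^2)^2F_K(u)=4\,\Phi_K\big(\tfrac{1+u}2,\tfrac{1-u}2\big),\tag{1}$$

where

$$F_K(u)=\int\frac{\dot k^2}{k_u},\qquad \Phi_K(a,b)=\int\frac{ak_+\cdot bk_-}{ak_++bk_-}.$$

We write $K\succeq K'$, and call $K'$ *noisier* than $K$, if $e_K\leqslant e_{K'}$ on $(-1,1)$. This is equivalent to $F_K\geqslant F_{K'}$. By homogeneity, it is also equivalent to $\Phi_K\leqslant\Phi_{K'}$ on $(0,\infty)^2$.

For symmetric $K$, let $L=\frac12\log(k_+/k_-)$. The law of $|L|$ does not depend on the input. Define two levels in $[0,\infty]$ by

$$\tanh^2\underline\alpha(K)=\mathbb E\tanh^2L,\qquad \sinh^2\overline\alpha(K)=\mathbb E\sinh^2L .$$

**Lemma 2.1 (Comparison with Bernoulli noise).** *Let $K$ be symmetric. Then $K\succeq B_\alpha$ if and only if $\alpha\leqslant\underline\alpha(K)$, and $B_\alpha\succeq K$ if and only if $\alpha\geqslant\overline\alpha(K)$.*

*Proof.* Let $W=\tanh L$, so that $k_u=k_0(1+uW)$ and $\dot k=k_0W$. Under $k_0$, the variable $W$ is symmetric, hence

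$$F_K(u)=\mathbb E\,\frac{W^2}{1-u^2W^2}.\tag{2}$$

The integrand is increasing and convex in $W^2$. In terms of $z=\sinh^2L$, it equals $z/(1+(1-u^2)z)$, which is increasing and concave. For $B_\alpha$ we have $|L|=\alpha$, so Jensen's inequality shows that both conditions are sufficient. Necessity follows by taking $u=0$ for the first, and $u\uparrow1$ with monotone convergence for the second. ∎

### 2.3 Simulating one noise with another

If $y'$ could be generated from $y$, the map $g\mapsto\mathbb E[g(y')|y]$ would preserve conditional means and reduce conditional second moments. A map with these two properties exists under the weaker assumption $K\succeq K'$. Here $K_\pm[g]$ denotes an expectation. The proof is in Appendix A.

**Lemma 2.2 (Linear simulation).** *Assume $K\succeq K'$. Let $V$ be a finite-dimensional space of bounded measurable functions on the output space of $K'$, containing the constants. There is a linear map $M:V\to L^2(K_++K_-)$ such that $M1=1$ and, for all $g\in V$ and both signs,*

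$$K_\pm[Mg]=K'_\pm[g],\qquad K_\pm[(Mg)^2]\leqslant K'_\pm[g^2].$$

The map is explicit when $K$ is symmetric and $K'=B_\alpha$ with $\alpha=\underline\alpha(K)$. It replaces the sign $y'$ by

$$\phi(y)=\frac{\tanh L(y)}{\tanh\alpha},\qquad\text{which satisfies}\qquad\mathbb E[\phi(y)|x]=x\tanh\alpha,\quad\mathbb E[\phi(y)^2|x]=1.\tag{3}$$

Both identities follow from $k_\pm=k_0(1\pm W)$. Unless $|L|$ is constant, $\phi$ takes values outside $[-1,1]$, so it is not the mean of a random sign.

## 3 Comparing relaxation times

The Gibbs sampler redraws a random coordinate $y_i$ given the others, denoted $y_{-i}$. Let $T(p,K)$ be the smallest $T\in[1,\infty]$ such that, for all $g\in L^2(pK)$,

$$\operatorname{var}g(y)\leqslant T\,\mathcal E(g),\qquad \mathcal E(g)=\sum_{i=1}^d\mathbb E\operatorname{var}\big(g(y)\,|\,y_{-i}\big).$$

This is the relaxation time in sweeps of $d$ updates. Functions of one coordinate show that $T\geqslant1$ is automatic unless $y$ is deterministic.

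For $q=pB_\alpha$, the sampler only needs the denoiser. Indeed, flipping $y_i$ multiplies $q(y)$ by

$$\mathbb E[e^{-2\alpha x_iy_i}|y]=\cosh2\alpha-y_i\,\mathbb E[x_i|y]\sinh2\alpha .$$

### 3.1 Monotonicity and its converse

**Proposition 3.1 (Monotonicity).** *If $K\succeq K'$, then for every $d$ and every $p$,*

$$T(p,K')\leqslant T(p,K)\qquad\text{and}\qquad\operatorname{mse}(p,K')\geqslant\operatorname{mse}(p,K).$$

*Proof.* Assume that $T=T(p,K)$ is finite. Call a function of $y'$ *elementary* if it is a finite sum of products of bounded functions of one coordinate. Elementary functions are dense in $L^2$, and conditional expectations are orthogonal projections. It thus suffices to prove

$$\operatorname{var}g\leqslant T\sum_{i=1}^d\mathbb E(g-f_i)^2\tag{4}$$

for elementary $g,f_1,\dots,f_d$, where $f_i$ does not involve $y_i'$.

Let $V$ be spanned by $1$ and all the factors appearing in these functions. Take $M$ from Lemma 2.2, and also write $M$ for its tensor power on $V^{\otimes d}$. By conditional independence, $\mathbb E[Mh|x]=\mathbb E[h|x]$ for all $h\in V^{\otimes d}$.

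Let $A'_\pm$ and $A_\pm$ be the matrices of the quadratic forms $K'_\pm[h^2]$ and $K_\pm[(Mh)^2]$ on $V$. Then $\Delta_\pm=A'_\pm-A_\pm$ is positive semidefinite and has the constants in its kernel. Expanding $\bigotimes_i(A_{x_i}+\Delta_{x_i})$ gives

$$D(h):=\mathbb Eh^2-\mathbb E(Mh)^2=\sum_{\emptyset\neq R\subset\{1,\dots,d\}}D_R(h).$$

Here $D_R$ is the average over $x\sim p$ of the tensor-product form with factor $\Delta_{x_i}$ for $i\in R$ and $A_{x_i}$ for $i\notin R$.

Each $D_R$ is nonnegative. If $i\in R$, then $f_i$ is in its kernel, because $f_i$ is constant in the $i$-th factor. Therefore

$$D(g)\leqslant\sum_i\sum_{R\ni i}D_R(g)=\sum_i\sum_{R\ni i}D_R(g-f_i)\leqslant\sum_iD(g-f_i).$$

Since $Mf_i$ does not depend on $y_i$, we have $\mathcal E(Mg)\leqslant\sum_i\mathbb E(Mg-Mf_i)^2$. Using $T\geqslant1$,

$$\operatorname{var}g=\operatorname{var}Mg+D(g)\leqslant\sum_i\Big(T\,\mathbb E\big(M(g-f_i)\big)^2+D(g-f_i)\Big)\leqslant T\sum_i\mathbb E(g-f_i)^2 .$$

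This is Eq. (4). For any function $f$ of $x$, the same map gives $\mathbb E(f-Mg)^2\leqslant\mathbb E(f-g)^2$, whether or not $T$ is finite. Taking the infimum over $g$ yields

$$\mathbb E\operatorname{var}(f(x)|y)\leqslant\mathbb E\operatorname{var}(f(x)|y').\tag{5}$$

The second claim follows by summing over $f(x)=x_j$. ∎

The same proof covers block Gibbs samplers in which every coordinate is refreshed at total rate one. Indeed, each nonempty $R$ is then met by blocks of total rate at least one.

The assumption cannot be weakened, even if a subexponential loss is allowed. The proof is in Appendix B.

**Proposition 3.2 (Exponential separation).** *If $K\succeq K'$ does not hold, there are constants $c,C>0$ and, for all large $d$, distributions $p_d$ on $\{-1,1\}^d$ such that*

$$T(p_d,K)\leqslant C,\qquad T(p_d,K')\geqslant e^{cd}.$$

Together, the two propositions give an exact form of the walk-jump trade-off. *A noise is at least as fast as another for every distribution if and only if its least-squares error is at least as large for every distribution.*

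For example, masking has $\overline\alpha=\infty$ for every $r>0$. There are thus distributions for which flipping 1% of the bits gives a bounded relaxation time, while masking 99% of them leaves it exponential.

### 3.2 Optimality of Bernoulli noise

Let $K$ be symmetric and $W=\tanh L$. The estimators $W(y_i)$ and $\operatorname{sign}W(y_i)$, with ties broken at random, have risks that do not depend on $x$. They are optimal when $p$ is uniform. The worst-case errors of the optimal denoisers are therefore

$$d\,(1-\mathbb EW^2)\ \text{ in squared loss},\qquad \tfrac d2(1-\mathbb E|W|)\ \text{ in Hamming loss}.$$

For $B_\alpha$, these are $d/\cosh^2\alpha$ and $d\,\sigma(-2\alpha)$.

**Proposition 3.3 (Optimal noise).** *Let $K$ be symmetric, with worst-case error at most that of $B_\alpha$ in one of these two losses. Then $T(p,B_\alpha)\leqslant T(p,K)$ for every $d$ and $p$. Unless $|L|=\alpha$ almost surely, there are distributions with $T(p_d,B_\alpha)\leqslant C$ and $T(p_d,K)\geqslant e^{cd}$.*

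*Proof.* Since $\mathbb EW^2\geqslant(\mathbb E|W|)^2$, either assumption gives $\mathbb EW^2\geqslant\tanh^2\alpha$. Lemma 2.1 and Proposition 3.1 prove the first claim. By strict convexity,

$$\mathbb E\sinh^2L=\mathbb E\frac{W^2}{1-W^2}>\sinh^2\alpha$$

unless $|L|=\alpha$ almost surely. In that case $B_\alpha\succeq K$ fails, and Proposition 3.2 applies. ∎

The errors must be matched in the worst case here. If two noises are incomparable, each can be both exponentially faster and more accurate on a particular $p$. To see this, take $p_d$ from Proposition 3.2 and append $O(d)$ independent bits with a mean $v$ such that $e_K(v)<e_{K'}(v)$. This makes $K$ the more accurate noise and leaves both relaxation times unchanged.

## 4 Converting between Bernoulli and Gaussian noise

For $G_\lambda$ with input $+1$, we have $L=\lambda y\sim\mathcal N(\lambda,\lambda)$, and so $\mathbb E\sinh^2L=(e^{4\lambda}-1)/4$. With $Z\sim\mathcal N(0,1)$, set

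$$\underline\lambda(\alpha)=\tfrac14\log(1+4\sinh^2\alpha),\qquad \overline\lambda(\alpha)=\min\big\{\lambda:\ \mathbb E\tanh^2(\lambda+\sqrt\lambda Z)=\tanh^2\alpha\big\}.$$

The last expectation is $1-e_{G_\lambda}(0)$. It is continuous and nondecreasing in $\lambda$, and the best linear estimator shows that it is at least $\lambda/(1+\lambda)$. By Lemma 2.1,

$$B_\alpha\succeq G_\lambda\iff\lambda\leqslant\underline\lambda(\alpha),\qquad G_\lambda\succeq B_\alpha\iff\lambda\geqslant\overline\lambda(\alpha).$$

Since $|L|$ is not constant, $\underline\lambda(\alpha)<\overline\lambda(\alpha)\leqslant\sinh^2\alpha$. Both precisions are thus $\alpha^2+O(\alpha^4)$. The level $\alpha=0.5$, used by Bach and Saremi (2025) for binarized images, lies between Gaussian standard deviations $1.9$ and $2.4$.

### 4.1 Langevin dynamics

Gaussian data are usually sampled by Langevin dynamics. Its relaxation time, in units of the noise variance, is the smallest $T_{\rm L}(p,\lambda)$ such that

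$$\operatorname{var}g\leqslant T_{\rm L}(p,\lambda)\,\lambda^{-1}\,\mathbb E\|\nabla g\|_2^2$$

under $pG_\lambda$, for all smooth $g$ with bounded gradient. The next result is proved in Appendix C.

**Proposition 4.1 (Sharp conversion).** *For every $d$ and $p$:*

*(a) If $\lambda\leqslant\underline\lambda(\alpha)$, then $T(p,G_\lambda)\leqslant T(p,B_\alpha)$ and $T_{\rm L}(p,\lambda)\leqslant\cosh^2\!\alpha\;T(p,B_\alpha)$.*

*(b) If $\lambda\geqslant\overline\lambda(\alpha)$, then $T(p,B_\alpha)\leqslant T(p,G_\lambda)$ and $T(p,B_\alpha)\leqslant\cosh^2\!\alpha\;T_{\rm L}(p,\lambda)$.*

*For fixed $(\alpha,\lambda)$ outside its stated range, each inequality fails on a sequence $p_d$ with bounded right-hand side and exponentially large left-hand side.*

Any Poincaré inequality for Gaussian smoothing thus transfers to the hypercube. For instance, the negative log-density of $pG_\lambda$ has Hessian $\lambda I-\lambda^2\operatorname{cov}(x|y)$, whose eigenvalues are at least $\lambda(1-\lambda d)$. Hence $T_{\rm L}\leqslant1/(1-\lambda d)$ when $\lambda d<1$. Taking $\lambda=\sinh^2\alpha$ gives

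$$T(p,B_\alpha)\leqslant\frac{\cosh^2\alpha}{1-d\sinh^2\alpha}\qquad\text{whenever } d\sinh^2\alpha<1 .$$

The Bernoulli scale $1/\sqrt d$ thus follows from Gaussian log-concavity at scale $1/d$.

Log-Sobolev inequalities transfer as well. Define $S(p,\alpha)$ and $S_{\rm L}(p,\lambda)$ like $T(p,B_\alpha)$ and $T_{\rm L}(p,\lambda)$, with $\operatorname{var}g$ replaced by $\operatorname{Ent}g^2$, where $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. For fixed $\alpha$, the Gibbs sampler mixes from any starting point in $O(S(p,\alpha)\log d)$ sweeps (Diaconis and Saloff-Coste, 1996). The following is proved in Appendix D.

**Proposition 4.2 (Log-Sobolev constants).** *For every $d$ and $p$, we have $S_{\rm L}(p,\lambda)\leqslant C\,S(p,\alpha)$ if $\lambda<\underline\lambda(\alpha)$, and $S(p,\alpha)\leqslant C\,S_{\rm L}(p,\lambda)$ if $\lambda>\overline\lambda(\alpha)$. The constant $C$ depends only on $\alpha$ and $\lambda$.*

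### 4.2 Two-stage samplers

The idealized two-stage sampler of Bach and Saremi (2025) corrupts $y$ with $B_{1/\eta}$ to obtain $z$, then redraws $y$ given $z$. The variable $z$ observes $x$ at the level $\alpha'$ given by $\tanh\alpha'=\tanh\alpha\,\tanh(1/\eta)$. Its Gaussian counterpart is the proximal sampler (Lee et al., 2021), in which $z$ is $y$ plus further Gaussian noise.

**Proposition 4.3 (Two-stage comparison).** *For every $d$, $p$ and $\eta>0$, the idealized two-stage sampler has a spectral gap at least that of the proximal sampler whose variables $y$ and $z$ have precisions $\overline\lambda(\alpha)$ and $\overline\lambda(\alpha')$.*

*Proof.* Each gap is $1-\rho^2$, where $\rho$ is the largest correlation between a function of $y$ and a function of $z$. Let $\phi$ and $\psi$ be the functions of Eq. (3) for the two Gaussian observations of one bit.

By symmetry, $\mathbb E[\phi\psi|x]$ does not depend on $x$, so we may compute it for a uniform bit. Then $\phi\tanh\alpha=\mathbb E[x|y,z]$ and $\psi\tanh\alpha'=\mathbb E[x|z]$, which gives

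$$\mathbb E[\phi\psi|x]=\frac{\tanh\alpha'}{\tanh\alpha}=\tanh(1/\eta).$$

Thus $(\phi,\psi)$ has the same conditional first and second moments as the Bernoulli pair $(y_i,z_i)$.

Functions on the hypercube are multilinear polynomials. Substituting $\phi$ and $\psi$ into $g(y)$ and $h(z)$ therefore preserves their means, variances and covariance. So the Gaussian $\rho$ is at least the Bernoulli one. ∎

### 4.3 Multiple measurements

Let $K^m$ return $m$ independent measurements of each bit, which its Gibbs sampler updates together. Applying Eq. (5) to distributions on $\{-1_m,1_m\}$ shows that $K\succeq K'$ implies $K^m\succeq K'^m$. Moreover, $G_\lambda^m$ and $G_{m\lambda}$ have the same one-bit error. Hence, for all $m$, $d$ and $p$,

$$T(p,G_{m\underline\lambda(\alpha)})\leqslant T(p,B_\alpha^m)\leqslant T(p,G_{m\overline\lambda(\alpha)}),$$

with the reverse inequalities for $\operatorname{mse}$.

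At high noise, the accumulated precision is therefore about $m\alpha^2$, although the parameter in the denoiser's formula is $m\alpha$. Accordingly, the error bound $de^{-m\alpha}$ in Lemma 2.4 of Bach and Saremi (2025, February version) should read $d(\cosh\alpha)^{-m}$, which is what its Chernoff argument gives. Indeed, take one bit with $\mathbb P(x=1)=1/4$, and let $m\alpha\to\infty$ with $m\alpha^2\to0$. The sign denoiser then outputs $-1$ with probability tending to one, so its error tends to $1/4$.

## 5 Conclusion

One-bit denoising decides which of two noises gives faster Gibbs sampling for all binary distributions. The criterion singles out Bernoulli noise, and shows that at high noise its advantage over Gaussian noise is at most a factor $1+O(\alpha^2)$ in precision.

Three questions remain open: (1) our results concern chains that leave the noisy law invariant, and do not cover unadjusted kernels with a finite step-size; (2) Lemma 2.2 diagonalizes two quadratic forms simultaneously, so larger alphabets need another argument; (3) we do not know whether Proposition 4.2 holds at the endpoints.

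## A Proof of Lemma 2.2

Let $1,g_1,\dots,g_n$ be a basis of $V$, and $G=(g_1,\dots,g_n)$. For $v\in\mathbb R^n$, write $\tilde v=(1,v)$. For $H\in L^2(K_++K_-;\mathbb R^n)$, define

$$A_\pm(H)=K_\pm[\tilde H\tilde H^\top],\qquad A'_\pm=K'_\pm[\tilde G\tilde G^\top].$$

It suffices to find $H$ such that both matrices $A'_\pm-A_\pm(H)$ are positive semidefinite. Then $M1=1$ and $Mg_j=H_j$ give the second-moment inequalities. The top-left entries of these matrices vanish, hence so do their first rows, which gives equality of means.

Let $\mathcal C$ be the set of pairs of symmetric matrices $(P_+,P_-)$ such that both $P_\pm-A_\pm(H)$ are positive semidefinite for some $H$. For each vector $w$, the maps $H\mapsto w^\top A_\pm(H)w$ are convex and weakly lower semicontinuous. Thus $\mathcal C$ is convex. It is also closed, since along a convergent sequence in $\mathcal C$ the associated functions $H$ are bounded in $L^2$ and have a weakly convergent subsequence.

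Suppose $(A'_+,A'_-)\notin\mathcal C$. Strict separation gives symmetric matrices $Z_\pm$ with

$$\sum_\pm\operatorname{tr}(Z_\pm A'_\pm)<\inf_{(P_+,P_-)\in\mathcal C}\sum_\pm\operatorname{tr}(Z_\pm P_\pm).$$

Both are positive semidefinite, because $\mathcal C$ is stable under adding positive semidefinite matrices. Adding a small multiple of the identity makes them positive definite and preserves the strict inequality. With $Q_\pm(v)=\tilde v^\top Z_\pm\tilde v$, we obtain

$$\sum_\pm K'_\pm[Q_\pm(G)]<\inf_H\sum_\pm K_\pm[Q_\pm(H)].\tag{6}$$

Choose linear coordinates on $\mathbb R^n$ that diagonalize both Hessians, so that

$$Q_\pm(v)=c_\pm+\sum_ja_j^\pm(v_j-t_j^\pm)^2,\qquad a_j^\pm>0 .$$

We minimize over $H(y)$ separately for each $y$; the minimizer is bounded. The right-hand side of Eq. (6) equals

$$c_++c_-+\sum_j(t_j^+-t_j^-)^2\,\Phi_K(a_j^+,a_j^-).$$

The left-hand side is at least the same expression with $\Phi_{K'}$. This contradicts $\Phi_K\leqslant\Phi_{K'}$. ∎

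## B Proof of Proposition 3.2

We use one standard fact. Let $x$ have independent coordinates with common mean $u$, and set $\gamma_K(u)=e_K(u)/(1-u^2)$. Then

$$\gamma_K(u)\operatorname{var}g(y)\leqslant\mathbb E\operatorname{var}(g(y)|x).\tag{7}$$

Indeed, $1-\gamma_K(u)$ is the squared maximal correlation between one bit and its output, and maximal correlation is unchanged by taking independent copies (Witsenhausen, 1975).

By assumption, $F_K(u)<F_{K'}(u)$ for some $u$. In particular $\gamma=\gamma_K(u)>0$. We build two distributions that $K'$ distinguishes and $K$ does not, and mix them.

**Choice of constants.** The function $\theta=\dot k/k_u$ is bounded by $1/(1-|u|)$, and $k_{u\pm\delta}=k_u(1\pm\delta\theta)$. Hence

$$\mathrm{KL}(k_{u\pm\delta}\|k_u)=\tfrac12\delta^2F_K(u)+O(\delta^3),$$

and likewise for $K'$. Fix $0<\delta<1-|u|$, $I\geqslant0$ and $t>0$ such that, for both signs,

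$$\mathrm{KL}(k_{u\pm\delta}\|k_u)\leqslant I,\qquad\mathrm{KL}(k'_{u\pm\delta}\|k'_u)\geqslant I+4t .$$

Let $\pi$ be the product distribution with all means equal to $u$. For $z\in\{-1,1\}^d$, let $\pi_z$ be the product distribution with means $u+\delta z_i$. Draw $N=\lceil e^{(I+2t)d}\rceil$ independent uniform vectors $z^1,\dots,z^N$, and set $\mu=\frac1N\sum_j\pi_{z^j}$.

**The laws $\mu K$ and $\pi K$ are close.** The density of $\pi_zK$ with respect to $\pi K$ is $\ell_z(y)=\prod_i(1+\delta z_i\theta(y_i))$. Its average over uniform $z$ is one. Under $\pi_zK$, the variable $\log\ell_z$ is a sum of independent bounded terms with total mean at most $Id$. By Hoeffding's inequality, $\ell_z$ exceeds $e^{(I+t)d}$ with probability $o(1)$, uniformly in $z$.

Split $\ell_z$ according to whether it exceeds this threshold. With $y\sim\pi K$, the upper part has mean $o(1)$, and the lower part has second moment at most $e^{(I+t)d}$. Averaging over $y$ and the $z^j$,

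$$\mathbb E\Big|\frac1N\sum_j\ell_{z^j}(y)-1\Big|\leqslant\sqrt{e^{(I+t)d}/N}+o(1)\to0 .$$

For large $d$, fix the $z^j$ so that $\mathrm{TV}(\mu K,\pi K)\leqslant1/8$.

**Definition of $p_d$.** Let $\Omega$ be the set where the density of $\mu K$ with respect to $\pi K$ is at most $2$. Then $\mu K(\Omega^c)\leqslant2\,\mathrm{TV}(\mu K,\pi K)\leqslant1/4$. Call $x$ *good* if $\mathbb P(y\in\Omega|x)\geqslant1/2$. By Markov's inequality, good points have $\mu$-probability at least $1/2$. Let $\nu\leqslant2\mu$ be $\mu$ conditioned on them, and set

$$p_d=\tfrac12(\pi+\nu).$$

**Upper bound for $K$.** Subtract a constant from $g$ so that $\mathbb E_{\pi K}g=0$. Write $m(x)=\mathbb E[g|x]$ and $v(x)=\operatorname{var}(g|x)$. For good $x$,

$$\tfrac12m(x)^2\leqslant\mathbb E[m(x)^21_\Omega|x]\leqslant2v(x)+2\,\mathbb E[g^21_\Omega|x].$$

Hence $\mathbb E[g^2|x]\leqslant5v(x)+4\,\mathbb E[g^21_\Omega|x]$. On $\Omega$ we have $\nu K\leqslant4\pi K$, so

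$$\mathbb E_{\nu K}g^2\leqslant5\,\mathbb E_\nu v+16\,\mathbb E_{\pi K}g^2 .$$

Applying Eq. (7) to $\pi$,

$$\operatorname{var}_{p_dK}g\leqslant\tfrac52\,\mathbb E_\nu v+\tfrac{17}2\,\mathbb E_{\pi K}g^2\leqslant\tfrac{17}\gamma\,\mathbb E_{p_d}v .$$

The Efron-Stein inequality, applied conditionally on $x$, gives

$$\mathbb E_{p_d}v\leqslant\sum_i\mathbb E\operatorname{var}(g|x,y_{-i})\leqslant\mathcal E(g).$$

Thus $T(p_d,K)\leqslant17/\gamma$.

**Lower bound for $K'$.** For each $i$, consider the event

$$E_i=\Big\{\max_j\prod_{l\neq i}\big(1+\delta z_l^j\theta'(y_l')\big)\geqslant e^{(I+3t)d}\Big\},$$

which depends only on $y'_{-i}$. Markov's inequality and a union bound give $\pi K'(E_i)\leqslant2e^{-td}$. Under $\pi_{z^j}K'$, the logarithm of the $j$-th product has mean at least $(d-1)(I+4t)$. By Hoeffding's inequality, $\nu K'(E_i^c)\leqslant2\mu K'(E_i^c)$ is exponentially small.

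Let $b\in\{-1,1\}$ indicate the component of $p_d$ from which $x$ is drawn. It can be guessed from any $y'_{-i}$ with exponentially small error. So, for some $c_1>0$ and all large $d$,

$$\mathbb E\operatorname{var}(b|y')\leqslant\mathbb E\operatorname{var}(b|y'_{-i})\leqslant e^{-c_1d}\quad\text{for all } i.\tag{8}$$

Take $g=\mathbb E[b|y']$. Then $\operatorname{var}g\geqslant1-e^{-c_1d}$, while

$$\mathcal E(g)\leqslant\sum_i\mathbb E\operatorname{var}(b|y'_{-i})\leqslant de^{-c_1d}.$$

This proves the claim for any $c<c_1$. ∎

## C Proof of Proposition 4.1

The statements on Gibbs samplers follow from Propositions 3.1 and 3.2. It remains to treat $T_{\rm L}$.

**Part (a).** Eqs. (1) and (2) give

$$\gamma_{G_\lambda}(u)=1-(1-u^2)F_{G_\lambda}(u)\geqslant1-F_{G_\lambda}(0)=e_{G_\lambda}(0).$$

Conditionally on $y_{-i}$, the pair $(x_i,y_i)$ is a single bit and its Gaussian observation. By Eq. (7) and the Gaussian Poincaré inequality,

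$$e_{G_\lambda}(0)\operatorname{var}(g|y_{-i})\leqslant\lambda^{-1}\,\mathbb E[(\partial_ig)^2|y_{-i}].$$

This also holds if the bit is deterministic. Summing over $i$ gives

$$T_{\rm L}(p,\lambda)\leqslant T(p,G_\lambda)/e_{G_\lambda}(0).\tag{9}$$

If $\lambda\leqslant\underline\lambda(\alpha)$, then $e_{G_\lambda}(0)\geqslant e_{B_\alpha}(0)=1/\cosh^2\alpha$, and (a) follows.

**Part (b).** Poincaré constants are subadditive under convolution. For $\lambda'<\lambda$, this reads

$$T_{\rm L}(p,\lambda')-1\leqslant\frac{\lambda'}{\lambda}\big(T_{\rm L}(p,\lambda)-1\big).$$

Linear functions show that $T_{\rm L}\geqslant1$, so $T_{\rm L}$ is nondecreasing in $\lambda$. We may therefore take $\lambda=\overline\lambda(\alpha)$.

Let $\tau=\tanh\alpha$ and $\phi(y)=\tanh(\lambda y)/\tau$. For a multilinear polynomial $g$, set $\tilde g(y)=g(\phi(y_1),\dots,\phi(y_d))$. Let $y\sim pG_\lambda$ and $y'\sim pB_\alpha$. By Eq. (3), this substitution preserves the first two moments of $g$ and of each $\partial_ig$.

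By symmetry, $\kappa=\mathbb E[\phi'(y_i)^2|x]$ does not depend on $x$, and

$$\kappa=\frac{\lambda^2}{\tau^2}\,\mathbb E\big(1-\tanh^2(\lambda y_i)\big)^2\leqslant\frac{\lambda^2}{\tau^2}(1-\tau^2).$$

Since $\partial_ig$ does not involve coordinate $i$, and $\operatorname{var}(y'_i|y'_{-i})\geqslant1-\tau^2$,

$$\mathbb E\|\nabla\tilde g(y)\|_2^2=\kappa\sum_i\mathbb E\big(\partial_ig(y')\big)^2\leqslant\frac{\lambda^2}{\tau^2}\,\mathcal E(g).$$

Hence

$$\operatorname{var}g(y')=\operatorname{var}\tilde g(y)\leqslant\frac{\lambda}{\tau^2}\,T_{\rm L}(p,\lambda)\,\mathcal E(g).$$

Finally, $\lambda\leqslant\sinh^2\alpha$ gives $\lambda/\tau^2\leqslant\cosh^2\alpha$.

**Sharpness.** If $\lambda<\overline\lambda(\alpha)$, apply Proposition 3.2 with $K=G_\lambda$ and $K'=B_\alpha$, and use Eq. (9).

If $\lambda>\underline\lambda(\alpha)$, use the construction of Appendix B with $K=B_\alpha$ and $K'=G_\lambda$. The function $g=\mathbb E[b|y']$ satisfies $\partial_ig=\lambda\operatorname{cov}(b,x_i|y')$. By Cauchy-Schwarz and Eq. (8), $\mathbb E\|\nabla g\|_2^2\leqslant\lambda^2de^{-c_1d}$, while $\operatorname{var}g\to1$. ∎

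## D Proof of Proposition 4.2

For $1<r<2$, say that a noise has property $\mathrm H(r)$ if

$$\|\mathbb E[f(x)|y]\|_2\leqslant\|f(x)\|_r\quad\text{for all } f\geqslant0 .$$

Norms in this appendix are $L^r$ norms of random variables. By continuity, it suffices to check $f>0$. By Eq. (5), the property passes from a noise to any noisier one.

We show that $\mathrm H(r)$ implies a log-Sobolev inequality, following Ahlswede and Gács (1976). We then use the differentiation argument of Gross (1975) to show that a log-Sobolev inequality implies $\mathrm H(r)$ after a little more noise. Linearization gives $S,S_{\rm L}\geqslant2$, so additive constants can be absorbed into $C$.

**From $\mathrm H(r)$ to a log-Sobolev inequality.** Let $g(y)\geqslant0$ have mean one and finite entropy. Set $h=\mathbb E[g|x]$ and $f=h^{1/r}$, so that $\|f\|_r=1$. Jensen's inequality and the variational formula for entropy give

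$$\tfrac1r\operatorname{Ent}h=\mathbb E[g\log f]\leqslant\mathbb E\big[g\log\mathbb E[f|y]\big]\leqslant\tfrac12\Big(\operatorname{Ent}g+\log\|\mathbb E[f|y]\|_2^2\Big)\leqslant\tfrac12\operatorname{Ent}g .$$

Since $\operatorname{Ent}g=\operatorname{Ent}h+\mathbb E\operatorname{Ent}(g|x)$, we get

$$\operatorname{Ent}g\leqslant\frac2{2-r}\,\mathbb E\operatorname{Ent}(g|x).\tag{10}$$

Given $x$, the law of $y$ is a product measure. In our normalization, its log-Sobolev constant is $2$ for Gaussian noise and $2\alpha/\tanh\alpha$ for Bernoulli noise. In the latter case, conditioning on $x$ can only decrease the averaged Gibbs form. So $\mathrm H(r)$ bounds $S_{\rm L}$, respectively $S$, by that constant times $2/(2-r)$.

**The case $\lambda>\overline\lambda(\alpha)$.** Write $S=S_{\rm L}(p,\lambda)$ and $t_1=1/\overline\lambda(\alpha)-1/\lambda$. Let $y_t=y+\mathcal N(0,tI)$ have density $q_t$, and let $f_t(y_t)=\mathbb E[f(x)|y_t]$. By subadditivity of log-Sobolev constants under convolution,

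$$\operatorname{Ent}g^2\leqslant(S/\lambda+2t)\,\mathbb E|\nabla g|^2\quad\text{under } q_t .$$

Both $q_t$ and $f_tq_t$ are finite Gaussian mixtures solving the heat equation. Integration by parts, as in Chen et al. (2022), gives for a varying exponent $r=r(t)$

$$\frac d{dt}\log\|f_t\|_r=\frac{\dot r\operatorname{Ent}f_t^r-2(r-1)\,\mathbb E|\nabla f_t^{r/2}|^2}{r^2\,\mathbb Ef_t^r}.$$

This is nonpositive for $r(t)=1+(S+2\lambda t)/(S+2\lambda t_1)$. Hence

$$\|f_{t_1}\|_2\leqslant\|f_0\|_{r(0)}\leqslant\|f\|_{r(0)}.$$

Thus $G_{\overline\lambda(\alpha)}$, and therefore $B_\alpha$, has $\mathrm H(r(0))$. We conclude by Eq. (10), since $2/(2-r(0))=2+S/(\lambda t_1)$.

**The case $\lambda<\underline\lambda(\alpha)$.** Write $S=S(p,\alpha)$, let $\alpha'=\overline\alpha(G_\lambda)<\alpha$, and define $t_1>0$ by $e^{-t_1}=\tanh^2\alpha'/\tanh^2\alpha$. Let $K$ be $B_\alpha$ followed by masking, with each coordinate kept with probability $e^{-t_1}$. By Eq. (2) and Lemma 2.1,

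$$F_K=e^{-t_1}F_{B_\alpha}\geqslant F_{B_{\alpha'}}\geqslant F_{G_\lambda}.$$

It therefore suffices to prove $\mathrm H(r)$ for $K$.

Under $pB_\alpha$, let $\Pi_ig=\mathbb E[g|y_{-i}]$. Start from $g_0=\mathbb E[f|y]$, and replace $g_t$ by $\Pi_ig_t$ whenever an independent rate-one Poisson clock for coordinate $i$ rings. Denote the expectation over the clocks by $\mathbf E$. Let $U$ be the set of coordinates whose clocks have not rung by time $t_1$. For fixed clocks, the tower property gives $\mathbb E[g_{t_1}|y_U]=\mathbb E[f|y_U]$. So the square of the left-hand side of $\mathrm H(r)$ for $K$ is at most $\mathbf E\|g_{t_1}\|_2^2$.

For $1\leqslant r\leqslant2$ and $h=g^{r/2}$, Hölder's inequality and the arithmetic-geometric mean inequality give

$$(\Pi_ig)^r\leqslant(\Pi_ih)^{2(r-1)}(\Pi_ih^2)^{2-r}\leqslant\Pi_ih^2-(r-1)\operatorname{var}(h|y_{-i}).$$

Moreover, $\|\Pi_ig\|_r^2\leqslant\|g\|_r^{2-r}\|\Pi_ig\|_r^r$. The functions $g_t$ stay between $\min f$ and $\max f$, so we may differentiate along the jump process:

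$$\frac d{dt}\mathbf E\|g_t\|_r^2\leqslant\mathbf E\Big[\|g_t\|_r^{2-r}\Big(\frac{2\dot r}{r^2}\operatorname{Ent}g_t^r-(r-1)\,\mathcal E(g_t^{r/2})\Big)\Big].$$

This is nonpositive for $r(t)=1+e^{(t-t_1)/(2S)}$ on $[0,t_1]$. Hence $K$, and therefore $G_\lambda$, has $\mathrm H(r(0))$. Since $2/(2-r(0))\leqslant2+4S/t_1$, Eq. (10) completes the proof. ∎
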